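\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Distributed Filtering with Finite Packets: A Converse for All Filters and the Exact Fusion-Step Rate for Connected Sensor Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $L$ fusion steps per sampling interval, consensus-based filters approach the centralized Kalman filter exponentially in $L$. This paper asks for the best rate that any filter can have when each node broadcasts a fixed number of bits per step. First, for an observable linear Gaussian system with positive definite noise covariances on a strongly connected network, the excess mean square error of the worst node is shown to be at least a constant times $4^{-L/\mu}$. Here $\mu$ is the value of a linear program built from the graph, the packet sizes and the ranks of the sensors. The bound covers nonlinear, randomized and interactive filters with unlimited memory. Next, a filter is constructed that attains the bound up to a constant factor for all large $L$, even if the system is unstable, provided that the sensors observe subsets of a common set of coordinates and the observers of each coordinate form a strongly connected group. For sensors with a common row space and equal packets, the cut-set rate is attainable only if one node is heard by all the others. Finally, for symmetric point-to-point links, the spanning tree packing number of the network gives the optimal exponent exactly when the sensors have a common row space, and within a factor of two for arbitrary sensors.

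\medskip
\noindent\emph{Key words:} Distributed filtering, Fusion step, Data rate, Fundamental limit, Network coding
\end{abstract}

\section{Introduction}

In a sensor network without a fusion center, each node must estimate the state of a target from its own measurements and the messages of its neighbors. The usual benchmark is the centralized Kalman filter. A basic design question is how much communication is needed to come close to it.

Consensus-based filters \cite{olfati,kamal,battistelli} run $L$ fusion steps between two samples and reach the benchmark as $L\to\infty$. Qian {\it et al.} \cite{qian} made this quantitative for consensus on measurements. They proved that the steady-state covariance gap is at most $Mq^L$, where $q$ can be taken arbitrarily close to the second largest eigenvalue modulus of the weight matrix, and they proposed the search for a better rate as future work. Other designs correct the covariance of the fused measurement \cite{accurate} or decompose the steady-state filter \cite{yan}.

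These results describe particular algorithms with real-valued messages. In that model there is no best rate, because finite-time consensus removes the gap altogether \cite{sundaram,mintime}. The trade-off becomes a property of the network once a message is a packet of finitely many bits. Quantized filters and quantized consensus are well studied \cite{soi,lifu}, as are the data rates needed for stability \cite{brockett,nair}. The recent paper \cite{mse} studies the exponent with which the error decays in time over Gaussian links at high signal-to-noise ratio. The exponent considered here is a different one: it describes the steady-state gap as a function of $L$, under persistent noise.

The closest earlier work concerns the computation of a sum at every node. Su and El Gamal \cite{su} proved a cut-set bound for averaging Gaussian sources and met it within a factor of two on a star. Lower bounds for computation over noisy links are given in \cite{ayaso,xu}, and tree networks are treated in \cite{ygk}. Without coding, $N$ nodes need $2N-2$ one-way transmissions \cite{harary,patarasuk}, which is the cost of collecting the sum at a root and sending it back. For coded schemes, Zhou and Sun \cite{zhousun} compared the cut-set bound with a linear program over such two-stage schemes, again with a gap of up to two on standard networks. The source of this factor is that a cut-set argument lets the same bit count both for collecting the data and for distributing the result. To determine the rate, one has to limit this double use for every interactive code.

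This paper proves such a limit and derives three results from it.
\begin{enumerate}
\item On a strongly connected broadcast network with collectively observable sensors, every filter has a gap of at least $M_1 4^{-L/\mu}$ at some node, where $\mu$ is given by a linear program ({\bf Theorem \ref{thm:lower}}). The proof splits each message of an arbitrary code into a collecting part and a distributing part.
\item If the sensors observe subsets of common coordinates and the observers of each coordinate are strongly connected, then the optimal gap has the exact order $4^{-L/\mu}$ as $L\to\infty$ ({\bf Theorem \ref{thm:exact}}). Nodes without measurements and unstable systems are allowed. For other sensors, an exponential upper bound is obtained whose rate need not match.
\item For symmetric point-to-point links, the spanning tree packing number determines the optimal exponent when the sensors have a common row space. For arbitrary sensors it does so within a factor of two ({\bf Theorem \ref{thm:links}}).
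\end{enumerate}
The main new ingredient is the splitting in Lemma \ref{lm:split}. It starts from the rectangle property of protocols, as used in information complexity \cite{baryossef}. The matching filter combines known tools: two-stage summation \cite{patarasuk,zhousun}, multicast network coding \cite{acly,jaggi}, quantized innovations \cite{soi} and a zooming quantizer \cite{brockett,nair}.

Section \ref{sec:pre} sets up the model. Section \ref{sec:main} states the results, Section \ref{sec:ex} evaluates them for a tracking problem, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Logarithms, the entropy $H(\cdot)$ and the mutual information $I(\cdot\,;\cdot)$ are in base two. $I_n$ is the identity matrix. For numbers $\rho_i$ and an index set $X$, $\rho(X)=\sum_{i\in X}\rho_i$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the system and the network, but never on $L$ or on the time $k$.

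\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
The network is a directed graph on $\V=\{1,\dots,N\}$ with $N\ge2$. Node $i$ \emph{hears} node $j$ if there is a link from $j$ to $i$. A \emph{cut} is a nonempty proper subset $F$ of $\V$. Its complement is $F^c$, and $\partial F$ is the set of nodes of $F^c$ that are heard by some node of $F$. The graph is strongly connected exactly when $\partial F\ne\emptyset$ for every cut.

\subsection{Target System and Sensor Model}
As in \cite{qian}, the target and the sensors obey
\begin{equation}
x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad k\ge0,\ i\in\V,
\end{equation}
with $x_k\in\mathbb R^n$. The vectors $x_0$, $\omega_k$ and $v_{i,k}$ are independent, zero-mean and Gaussian, with positive definite covariances $P_{0|-1}$, $Q$ and $R_i$. Let $C$ and $v_k$ stack the $C_i$ and the $v_{i,k}$. A node with $C_i=0$ is called \emph{naive}. For $X\subseteq\V$, put
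$$
J_i=C_i^TR_i^{-1}C_i,\qquad J_X=\sum_{i\in X}J_i,\qquad r(X)=\operatorname{rank}J_X,
$$
and write $J=J_\V$, $r_i=r(\{i\})$ and $r=r(\V)=\operatorname{rank}C$.

The centralized estimate $\hat x_k$ is the conditional mean of $x_k$ given all measurements up to time $k$. For $k\ge1$ it satisfies
\begin{equation}\label{eq:kf}
\hat x_k=P_{k|k}\Big(P_{k|k-1}^{-1}A\hat x_{k-1}+\sum_{i}C_i^TR_i^{-1}y_{i,k}\Big),\qquad
P_{k|k}^{-1}=P_{k|k-1}^{-1}+J\le Q^{-1}+J .
\end{equation}
If $(A,C)$ is observable, the following facts are standard \cite{anderson}. The covariance $P_{k|k}$ has a limit $\bar P$, the matrix $\Phi=(I_n-\bar PJ)A$ is Schur stable, and the error covariance of the constant-gain filter
\begin{equation}\label{eq:ss}
\bar x_k=A\bar x_{k-1}+\bar P\sum_iC_i^TR_i^{-1}\big(y_{i,k}-C_iA\bar x_{k-1}\big),\qquad \bar x_{-1}=0,
\end{equation}
also tends to $\bar P$. By orthogonality, $\E\|\bar x_k-\hat x_k\|^2\to0$.

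\subsection{Some Useful Lemmas}

\begin{lemma}\label{lm:gauss}
Let $u\sim\mathcal N(0,\Sigma)$, let $Y$ be any random element, and let $z\sim\mathcal N(0,DI_n)$ with $D>0$ be independent of $(u,Y)$. Put $h=\frac12\log\det(I_n+\Sigma/D)$. Then $I(Y;u+z)\le h$. If a function $\hat u$ of $Y$ satisfies $\E\|u-\hat u\|^2\le\kappa D$, then $I(Y;u+z)\ge h-\kappa$.
\end{lemma}
\begin{proof}
Data processing gives $I(Y;u+z)\le I(u;u+z)=h$. Let $\Sigma'=\E(u-\hat u)(u-\hat u)^T$. The conditional differential entropy of $u+z$ given $Y$ is at most the differential entropy of $u-\hat u+z$, hence at most $\frac12\log\det\big(2\pi e(\Sigma'+DI_n)\big)$. Thus $h-I(Y;u+z)\le\frac12\log\det(I_n+\Sigma'/D)\le\tr\Sigma'/D\le\kappa$.
\end{proof}

\begin{lemma}[Multicast theorem \cite{acly,jaggi}]\label{lm:nc}
Consider a finite acyclic directed multigraph with one source and $N$ sinks. Suppose that each sink is reached from the source by $h$ arc-disjoint paths. Then, over any finite field with more than $N$ elements, there is a linear code with one symbol per arc from which every sink recovers $h$ source symbols.
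\end{lemma}

\begin{lemma}[Tree packing theorem \cite{tutte,nashwilliams}]\label{lm:tree}
An undirected multigraph has $h$ edge-disjoint spanning trees if and only if, for every partition of its vertices into $K$ blocks, at least $h(K-1)$ edges join different blocks.
\end{lemma}

\subsection{Problem Formulation}
After the measurements of time $k$ are taken, the network performs $L$ fusion steps. In each step, node $i$ sends one packet of $B_i$ bits, where $B_i$ is a positive integer, and every node that hears $i$ receives it without error. After the last step, node $i$ outputs an estimate $\hat x_{i,k}$. This is the communication pattern of \cite{qian}, with packets in place of real vectors.

A \emph{filter} is any rule in which each packet and each output is a measurable function of what the node has measured and heard so far, and of shared randomness that is independent of the system. The rule may depend on the model, the graph, $L$ and $k$. By orthogonality, the gap at time $k$ is
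$$
\Delta_k=\max_{i}\big(\E\|x_k-\hat x_{i,k}\|^2-\tr P_{k|k}\big)=\max_i\E\|\hat x_{i,k}-\hat x_k\|^2 .
$$
Define the optimal steady-state gap by
$$
\Delta^*(L)=\inf_{\text{filters}}\ \limsup_{k\to\infty}\Delta_k .
$$
Two problems are addressed.
\begin{enumerate}
\item Bound $\Delta^*(L)$ from below in terms of the graph, the packets and the sensors.
\item Find a filter whose gap decays with $L$ at the same rate.
\end{enumerate}

\section{Main Results}\label{sec:main}
The two assumptions of \cite{qian} are in force throughout.
\begin{assumption}\label{as1}
The graph is strongly connected.
\end{assumption}
\begin{assumption}\label{as2}
The pair $(A,C)$ is observable.
\end{assumption}

\subsection{Converse Analysis}
Let $\mu$ be the smallest number for which there are nonnegative $\rho_i$ and $\beta_i$, $i\in\V$, with
\begin{subequations}\label{eq:lp}
\begin{align}
\rho(\V)=r,\qquad \rho(X)&\le r(X) &&\text{for all }X\subseteq\V,\label{eq:lpa}\\
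r_i-\rho_i+\beta_i&\le\mu B_i &&\text{for all }i\in\V,\label{eq:lpb}\\
\beta(\partial F)&\ge\rho(F^c) &&\text{for all cuts }F.\label{eq:lpc}
\end{align}
\end{subequations}
The program is feasible: take $\rho_i=r(\{1,\dots,i\})-r(\{1,\dots,i-1\})$, $\beta_i=r$ and $\mu$ large. The cut $F=\V\setminus\{i\}$ gives $\beta_i\ge\rho_i$, so $\mu\ge\max_ir_i/B_i>0$.

The number $\mu$ counts fusion steps per bit of accuracy. One may think of $\rho_i$ as the share of the fused measurement that is assembled at node $i$. The node spends $r_i-\rho_i$ on contributing to the other shares and $\beta_i$ on passing finished shares along. A general code has no such shares, but the next lemma shows that it always has quantities which obey the same constraints.

Consider $K\ge2$ parties, with index set $\mathcal W$, that hold independent inputs $u_i\sim\mathcal N(0,J_i)$ and share a seed $\Omega$ independent of the inputs. They exchange finitely many messages $m_1,m_2,\dots$. Message $m_t$ has a fixed sender $i_t$, a fixed set of listeners and $w_t$ bits. It is a function of $\Omega$, $u_{i_t}$ and the earlier messages heard by $i_t$. Write $t\to F$ if $i_t\notin F$ and some listener of $m_t$ is in $F$.

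\begin{lemma}[Splitting lemma]\label{lm:split}
Suppose that at the end every party can estimate $\sum_iu_i$ with mean square error at most $D>0$. Put $h(X)=\frac12\log\det(I_n+J_X/D)$. Then there are numbers $\rho_i\ge0$ and splittings $w_t=\alpha_t+\gamma_t$, with $\alpha_t,\gamma_t\ge0$, such that
\begin{subequations}\label{eq:split}
\begin{align}
\rho(\mathcal W)\ge h(\mathcal W)-2,\qquad \rho(X)&\le h(X)&&\text{for all }X\subseteq\mathcal W,\label{eq:sa}\\
\sum_{t:\,i_t=i}\alpha_t&\ge h(\{i\})-\rho_i-1&&\text{for all }i\in\mathcal W,\label{eq:sb}\\
\sum_{t\to F}\gamma_t&\ge\rho(\mathcal W\setminus F)-1&&\text{for all }\emptyset\ne F\subsetneq\mathcal W.\label{eq:sc}
\end{align}
\end{subequations}
\end{lemma}
See Appendix \ref{app:split} for the proof.

\begin{remark}
The share $\rho_i$ is the information about the sum that party $i$ reveals to an outside observer of all messages. The part $\alpha_t$ is the entropy of $m_t$ that would remain if this observer also knew the sum, up to a noise of variance $D$. One splitting serves all cuts at once, which is why the bounds for different cuts can be added.
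\end{remark}

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as1} and \ref{as2}, there is a constant $M_1>0$, depending only on the system and the network, such that every filter satisfies
$$
\Delta_k\ge M_1\,4^{-L/\mu}\qquad\text{for all }L\ge1,\ k\ge1 .
$$
\end{theorem}
See Appendix \ref{app:lower} for the proof.

\subsection{Algorithm and Performance Analysis}
The lower bound is attained under the following condition on the sensors.

\begin{assumption}\label{as3}
There are linearly independent vectors $f_1,\dots,f_r\in\mathbb R^n$ and nonempty groups $Z_1,\dots,Z_r\subseteq\V$ such that
$\operatorname{range}C_i^T=\operatorname{span}\{f_a: i\in Z_a\}$ for every $i$, and each $Z_a$ induces a strongly connected subgraph.
\end{assumption}

\begin{remark}
Assumption \ref{as3} holds on every strongly connected graph if all $C_i$ have the same row space (take $Z_a=\V$), and also if the row spaces are independent (take singletons). It covers a field in which each coordinate is measured by a connected cluster of sensors. The clusters may overlap, the other nodes may be naive, and no pair $(A,C_i)$ has to be observable.
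\end{remark}

Say that \emph{summation has cost $\mu_0$} if there is a constant $c$ with the following property. For every $L\ge0$, some $L$-step protocol takes arbitrary inputs $g_i\in\operatorname{range}C_i^T$ with $\|g_i\|\le1$ and gives all nodes the same vector $\hat g$, with
\begin{equation}\label{eq:cost}
\Big\|\hat g-\sum_ig_i\Big\|\le c\,2^{-L/\mu_0}.
\end{equation}
Let $\bar\mu$ be the value of \eqref{eq:lp} when the rank of every nonempty set of nodes is replaced by $r$. Taking $\beta_i=r$ shows that $\bar\mu\le2r/\min_iB_i$.

\begin{lemma}\label{lm:sum}
Summation has cost $\bar\mu$. Under Assumption \ref{as3}, it has cost $\mu$.
\end{lemma}
See Appendix \ref{app:sum} for the proof.

Innovations are unbounded, and with an unstable $A$ an overflow of the quantizer can grow from one sample to the next. Algorithm \ref{alg} therefore lets the nodes agree on a scale before they add. Its parameters are $\Gamma=2^{N/\mu_0}$ and a number $\theta<1$ larger than the spectral radius of $\Phi$. All nodes hold the same estimate $\check x_k$ and the same scale $\ell_k$.

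\begin{algorithm}[ht]
\caption{Finite-Packet Distributed Filter}\label{alg}
\textbf{Input:} $\check x_{-1}=0$, $\ell_{-1}=1$, and summation protocols of cost $\mu_0$.

\textbf{Prediction:} Set $g_{i,k}=C_i^TR_i^{-1}(y_{i,k}-C_iA\check x_{k-1})$ and $\ell=\ell_k^0=\max\{1,\theta\ell_{k-1}\}$.

\textbf{Fusion:} While at least $N$ steps remain, use $N$ steps to flood one bit that tells whether $\|g_{i,k}\|>\ell$ at some node.
\begin{itemize}
\item If so, replace $\ell$ by $\Gamma\ell$ and repeat.
\item If not, run the summation protocol on the vectors $g_{i,k}/\ell$ for all remaining steps, let $\hat g_k$ be $\ell$ times its output, and leave the loop.
\end{itemize}
If the summation protocol was not called, set $\hat g_k=0$. In either case set $\ell_k=\ell$.

\textbf{Correction:} $\hat x_{i,k}=\check x_k=A\check x_{k-1}+\bar P\hat g_k$.
\end{algorithm}

\begin{lemma}\label{lm:filter}
If summation has cost $\mu_0$, then there are constants $M_2$ and $L_0$ such that Algorithm \ref{alg} satisfies $\limsup_{k}\Delta_k\le M_2\,4^{-L/\mu_0}$ for all $L\ge L_0$.
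\end{lemma}
See Appendix \ref{app:filter} for the proof.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as1}--\ref{as3}, there are positive constants $M_1$, $M_2$ and $L_0$ such that
$$
M_1q_*^L\le\Delta^*(L)\le M_2q_*^L\quad\text{for all }L\ge L_0,\qquad q_*=4^{-1/\mu}.
$$
Without Assumption \ref{as3}, the lower bound remains true, and the upper bound holds with $4^{-1/\bar\mu}$ in place of $q_*$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:lower} with Lemmas \ref{lm:sum} and \ref{lm:filter}.
\end{proof}

When the sensors are of one kind, the graph enters through a single number.

\begin{corollary}\label{cor}
Suppose that all $C_i$ have the same row space and that $B_i=B$ for all $i$. Then
\begin{equation}\label{eq:nu}
q_*=4^{-B/(r(1+\nu))},\qquad
\nu=\min_{\pi}\ \max_{F}\ \frac{\pi(F^c\setminus\partial F)}{|\partial F|},
\end{equation}
where $\pi$ ranges over probability vectors on $\V$ and $F$ over cuts. Moreover, $0\le\nu\le1-2/N$, and $\nu=0$ if and only if some node is heard by all the others.
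\end{corollary}
\begin{proof}
Condition \eqref{eq:lpa} says that $\rho=r\pi$. Write $\mu=r(1+\nu)/B$, where $\nu\ge0$ because $\mu\ge r/B$. The largest $\beta_i$ allowed by \eqref{eq:lpb} is $r(\nu+\pi_i)$, and with this choice \eqref{eq:lpc} reads $\nu|\partial F|\ge\pi(F^c\setminus\partial F)$. This proves \eqref{eq:nu}. The uniform $\pi$ gives $\nu\le(N-2)/N$. Finally, $\nu=0$ exactly when some node belongs to $F\cup\partial F$ for every cut $F$, which means that all other nodes hear it.
\end{proof}

The splitting lemma also applies when a node may send different packets to different neighbors. In the \emph{point-to-point model}, the graph is undirected, and the link $\{i,j\}$ carries $B_{ij}$ bits per step in each direction, where $B_{ij}$ is a positive integer. For a partition $\mathcal P$ of $\V$ into at least two blocks, let $B(\mathcal P)$ be the sum of $B_{ij}$ over the links that join different blocks. The fractional spanning tree packing number is
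$$
\tau=\min_{\mathcal P}\frac{B(\mathcal P)}{|\mathcal P|-1}.
$$

\begin{theorem}\label{thm:links}
In the point-to-point model, under Assumptions \ref{as1} and \ref{as2}, there are positive constants $M_1$, $M_2$ and $L_0$ such that
$$
M_1\,4^{-2\tau L/r}\le\Delta^*(L)\le M_2\,4^{-\tau L/r}\qquad\text{for all }L\ge L_0 .
$$
Suppose in addition that some partition attaining $\tau$ has $r(X)=r$ for each of its blocks $X$, as is the case when all $C_i$ have the same row space. Then the lower bound improves to $M_1\,4^{-\tau L/r}$, which matches the upper bound.
\end{theorem}
See Appendix \ref{app:links} for the proof.

\subsection{Discussion}
Theorem \ref{thm:lower} shows that, with finite packets, the exponential form of the bound in \cite{qian} cannot be improved by any filter. Theorem \ref{thm:exact} shows that the best base is not governed by a spectral gap. With packets of at least $B$ bits, the base $2^{-B/r}$ is attainable on every strongly connected network, for any collectively observable sensors. Under Assumption \ref{as3}, the optimal base does not depend on $A$, $Q$ or the $R_i$.

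In the setting of Corollary \ref{cor}, the cut-set argument asks only that $r$ bits enter each cut for each bit of accuracy. It yields the base $4^{-B/r}$ on every graph. Thus $\nu$ is the exact excess over the cut-set bound, and it is positive unless one node reaches all others directly.

These statements concern large $L$. The constants depend on the network, and they absorb the time needed to cross it. The optimal filter is designed offline with knowledge of the graph, which a consensus filter does not need. Note also that \cite{qian} measures the gap after the prediction step. The gap of the prediction $A\hat x_{i,k}$ is $\E\|A(\hat x_{i,k}-\hat x_k)\|^2$, so the upper bounds always carry over, and the lower bounds do so when $A$ is invertible.

\section{Numerical Examples}\label{sec:ex}
Consider the planar tracking model of \cite{qian}, which consists of two double integrators, with $N=20$ nodes. The two positions are measured, so $r=2$. All values below are evaluations of the theorems, not Monte Carlo estimates.

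First let every node measure both positions and broadcast $B$ bits per step. Corollary \ref{cor} gives Table \ref{tab}. On a ring, convexity and symmetry make the uniform $\pi$ optimal, and the worst cut is a single node. On a path, the cuts $\{1\}$ and $\{N\}$ force $\nu\ge\frac12$. Placing half of $\pi$ at each end attains this value, since every cut with $|\partial F|=1$ contains an end node.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Network & $\nu$ & $q_*$ for $N=20$ & $q_*$ for $B=1$\\
\hline
Star or complete graph & $0$ & $2^{-B}$ & $0.500$\\
Undirected ring & $(N-3)/(2N)$ & $2^{-40B/57}$ & $0.615$\\
Path & $1/2$ & $2^{-2B/3}$ & $0.630$\\
Directed ring & $(N-2)/N$ & $2^{-10B/19}$ & $0.694$\\
\hline
\end{tabular}
\caption{Optimal base of the gap when every node measures both positions.}\label{tab}
\end{table}

For comparison, the undirected ring with weights $1/3$ has second largest eigenvalue modulus $0.967$. This is the base guaranteed in \cite{qian} with real-valued messages.

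Next, on the undirected ring, let nodes $1,2,3$ measure the first position, let nodes $11,12,13$ measure the second, and let the other $14$ nodes be naive. Assumption \ref{as3} holds, and \eqref{eq:lpa} gives each group a total share of one. For $F=\{2\}$, conditions \eqref{eq:lpb} and \eqref{eq:lpc} give
$$
2(\mu B-1)+\rho_1+\rho_3\ge\beta_1+\beta_3\ge2-\rho_2,
$$
so $\mu B\ge\frac32$. For the reverse inequality, take $(\rho_i,\beta_i)=(\frac12,1)$ at nodes $1,3,11,13$, take $(0,\frac12)$ at nodes $2$ and $12$, and take $(0,\frac32)$ elsewhere. It suffices to check \eqref{eq:lpc} for arcs $F$. If $\partial F$ is a single node, the condition is $\beta_i\ge\rho_i$. Otherwise $\beta(\partial F)\ge2-j/2$, where $j=|\partial F\cap\{2,12\}|$, and $\rho(F)\ge j/2$. Hence $q_*=2^{-4B/3}$, whereas the cut-set bound would allow $2^{-2B}$.

Finally, let every node measure both positions, and give each link of the ring $B$ bits in each direction. Then $\tau=20B/19$, and Theorem \ref{thm:links} gives the base $2^{-20B/19}$. Here too the cut-set bound would allow $2^{-2B}$.

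\section{Conclusion}\label{sec:con}
This paper has bounded, for all filters with finite packets, the rate at which more fusion steps can close the gap to the centralized Kalman filter. The bound is attained on broadcast networks whose sensors form connected groups over common coordinates. A corresponding bound is attained on symmetric point-to-point networks whose sensors have a common row space. The exact rate is left open for general sensors, for instance when the observers of one coordinate can reach each other only through naive nodes. Asymmetric point-to-point links and the dependence of the constants on $N$ also remain to be studied.

\appendix

\section{Proof of Lemma \ref{lm:split}}\label{app:split}
Let $T_t=(\Omega,m_1,\dots,m_t)$, and let $T$ be the complete transcript. Fix the seed and the values of the first $t$ messages. Each of these values then constrains only the input of its sender, so the inputs that produce them form a product set. Therefore
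\begin{equation}\label{eq:rect}
\text{the inputs }u_i\text{ are conditionally independent given }T_t .
\end{equation}
Let $z\sim\mathcal N(0,DI_n)$ be independent of the inputs and the seed. For $X\subseteq\mathcal W$, put
$$
u_X=\sum_{i\in X}u_i,\qquad \tilde u_X=u_X+z,\qquad \iota_t(X)=I(m_t;\tilde u_X\mid T_{t-1}).
$$
Given $T_{t-1}$, the message $m_t$ is a function of $u_{i_t}$. By \eqref{eq:rect},
\begin{equation}\label{eq:mono}
\iota_t(X)=0\quad\text{if }i_t\notin X,\qquad\qquad \iota_t(X)\ge\iota_t(\mathcal W)\quad\text{if }i_t\in X .
\end{equation}
The second relation is data processing, because $\tilde u_{\mathcal W}$ arises from $\tilde u_X$ by adding a vector that is conditionally independent of $(m_t,\tilde u_X)$. The chain rule and Lemma \ref{lm:gauss} give
\begin{equation}\label{eq:up}
\sum_{t:\,i_t\in X}\iota_t(X)=I(T;\tilde u_X)\le h(X).
\end{equation}
The estimate of party $j$ is a function of $(T,u_j)$. By \eqref{eq:rect},
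$$
\sum_{i\ne j}\E\tr\operatorname{Cov}(u_i\mid T)=\E\tr\operatorname{Cov}(u_{\mathcal W}\mid T,u_j)\le D\qquad\text{for every }j .
$$
Since $K\ge2$, the transcript determines each $u_i$ with mean square error at most $D$, and $u_{\mathcal W}$ with mean square error at most $2D$. Lemma \ref{lm:gauss} yields
\begin{equation}\label{eq:low}
I(T;\tilde u_{\{i\}})\ge h(\{i\})-1,\qquad I(T;\tilde u_{\mathcal W})\ge h(\mathcal W)-2 .
\end{equation}
Now define
$$
\rho_i=\sum_{t:\,i_t=i}\iota_t(\mathcal W),\qquad
\alpha_t=H(m_t\mid\tilde u_{\mathcal W},T_{t-1}),\qquad \gamma_t=w_t-\alpha_t .
$$
These numbers are nonnegative, and $H(m_t\mid T_{t-1})=\alpha_t+\iota_t(\mathcal W)$.

\emph{Proof of \eqref{eq:sa}.} The bound $\rho(X)\le h(X)$ follows from \eqref{eq:mono} and \eqref{eq:up}. Also $\rho(\mathcal W)=I(T;\tilde u_{\mathcal W})$, which is bounded below in \eqref{eq:low}.

\emph{Proof of \eqref{eq:sb}.} By \eqref{eq:up} and \eqref{eq:low},
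$$
\rho_i+\sum_{t:\,i_t=i}\alpha_t=\sum_{t:\,i_t=i}H(m_t\mid T_{t-1})\ge\sum_{t:\,i_t=i}\iota_t(\{i\})\ge h(\{i\})-1 .
$$

\emph{Proof of \eqref{eq:sc}.} Put $X=\mathcal W\setminus F$. Let $Y_t$ consist of $\Omega$, the inputs $(u_j)_{j\in F}$, and the messages $m_{t'}$ with $t'\le t$ and $t'\to F$. Let $Y$ be the last of the $Y_t$. By induction on $t$, everything that the parties in $F$ have sent or heard by time $t$ is a function of $Y_t$. Subtracting $u_F$ from the final estimate of one of them gives a function of $Y$ that estimates $u_X$ with mean square error at most $D$. As $Y_0$ is independent of $\tilde u_X$, Lemma \ref{lm:gauss} gives
\begin{equation}\label{eq:learn}
\sum_{t\to F}I(m_t;\tilde u_X\mid Y_{t-1})=I(Y;\tilde u_X)\ge h(X)-1 .
\end{equation}
Let $t\to F$, so that $i_t\in X$. The variable $Y_{t-1}$ is a function of $T_{t-1}$ and $(u_j)_{j\in F}$. By \eqref{eq:rect}, these inputs are independent of $(m_t,\tilde u_X)$ given $T_{t-1}$. Hence
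\begin{align*}
w_t\ge H(m_t\mid Y_{t-1})
&=I(m_t;\tilde u_X\mid Y_{t-1})+H(m_t\mid\tilde u_X,Y_{t-1})\\
&\ge I(m_t;\tilde u_X\mid Y_{t-1})+H\big(m_t\mid\tilde u_X,T_{t-1},(u_j)_{j\in F}\big)\\
&=I(m_t;\tilde u_X\mid Y_{t-1})+H(m_t\mid\tilde u_X,T_{t-1})\\
&=I(m_t;\tilde u_X\mid Y_{t-1})+\alpha_t-\big(\iota_t(X)-\iota_t(\mathcal W)\big).
\end{align*}
By \eqref{eq:mono}, the last bracket is nonnegative for every message sent from $X$, whether or not $F$ hears it. Therefore
$$
\sum_{t\to F}\big(\iota_t(X)-\iota_t(\mathcal W)\big)\le\sum_{t:\,i_t\in X}\big(\iota_t(X)-\iota_t(\mathcal W)\big)\le h(X)-\rho(X).
$$
Together with \eqref{eq:learn}, this gives $\sum_{t\to F}\gamma_t\ge h(X)-1-\big(h(X)-\rho(X)\big)=\rho(X)-1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{Step 1: reduction to one interval.} This step is stated for any partition of $\V$ into at least two blocks, since it is needed again for Theorem \ref{thm:links}. Fix a filter and a time $k\ge1$. Regard each block $X$ as one party, with input
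$$
u_X=\sum_{i\in X}C_i^TR_i^{-1}v_{i,k}\sim\mathcal N(0,J_X).
$$
The noises $(v_{i,k})_{i\in X}$ equal a linear function of $u_X$ plus a Gaussian residual that is independent of $u_X$. Let the seed $\Omega$ consist of these residuals, the states $x_0,\dots,x_k$, all measurements before time $k$, and the randomness of the filter. The inputs are independent of each other and of $\Omega$.

All packets of earlier intervals are functions of $\Omega$. Thus a block can simulate its own nodes from $\Omega$, its input and the packets that it receives from other blocks in interval $k$. List the packets in time order, breaking ties arbitrarily. By \eqref{eq:kf}, $\hat x_k=\psi(\Omega)+P_{k|k}u_\V$ for some function $\psi$. So a block containing node $i$ can estimate $u_\V$ by $P_{k|k}^{-1}(\hat x_{i,k}-\psi(\Omega))$, with mean square error at most
$$
D_0=\|Q^{-1}+J\|^2\Delta_k .
$$
If $D_0\ge1$, the desired bound holds for $M_1\le\|Q^{-1}+J\|^{-2}$. Otherwise take any $D\in(D_0,1]$ and put $b=\frac12\log(1/D)\ge0$. Lemma \ref{lm:split} applies. For every $X\subseteq\V$, a sum over the nonzero eigenvalues $\lambda$ of $J_X$ gives
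\begin{equation}\label{eq:hr}
|h(X)-r(X)b|=\Big|\frac12\sum_\lambda\log(D+\lambda)\Big|\le c ,
\end{equation}
with $c$ independent of $D$.

\emph{Step 2: the linear program.} Take the blocks to be single nodes, and put $\beta_i=\sum_{t:\,i_t=i}\gamma_t$. Node $i$ sends $LB_i$ bits. By \eqref{eq:split} and \eqref{eq:hr}, the nonnegative numbers $L,b,\rho_i,\beta_i$ satisfy each of the inequalities
\begin{equation}\label{eq:hom}
\rho(\V)\ge rb,\qquad\rho(X)\le r(X)b,\qquad r_ib-\rho_i+\beta_i\le LB_i,\qquad\beta(\partial F)\ge\rho(F^c)
\end{equation}
up to an additive error $c$. Every exact nonnegative solution of \eqref{eq:hom} has $L\ge\mu b$. This is clear for $b=0$, and for $b>0$ it follows from \eqref{eq:lp} on dividing by $b$. By Farkas' lemma, the inequality $L-\mu b\ge0$ is a fixed nonnegative combination of \eqref{eq:hom} and the sign constraints. The same combination of the perturbed inequalities gives $L\ge\mu b-c$, that is, $D\ge4^{-(L+c)/\mu}$. Letting $D$ decrease to $D_0$ completes the proof. \hfill$\square$

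\section{Proof of Lemma \ref{lm:sum}}\label{app:sum}
Suppose that Assumption \ref{as3} holds. Then $r(X)$ is the number of groups that meet $X$. The construction uses only this formula and the fact that $g_i\in\operatorname{span}\{f_a:i\in Z_a\}$. The claim about $\bar\mu$ therefore follows by taking any basis of $\operatorname{range}C^T$ and $Z_a=\V$ for all $a$.

\emph{Step 1: shares and routes.} The program \eqref{eq:lp} has integer data, so it has a rational optimal solution $(\mu,\rho,\beta)$. Give node $v$ the supply $\rho_v$, and let it ship to the groups that contain it, each of which has capacity one. Condition \eqref{eq:lpa} is Hall's condition for this problem, and the total supply is $r$. Hence there are rational $\rho_{av}\ge0$, vanishing for $v\notin Z_a$, with
$$
\sum_{v}\rho_{av}=1,\qquad\sum_a\rho_{av}=\rho_v .
$$

For each receiver $w\in\V$, there is also a family of simple paths ending at $w$, with rational weights, that has two properties. The paths starting at $v\ne w$ have total weight $\rho_v$, and the paths containing $i\ne w$ have total weight at most $\beta_i$. To see this, split each node $i$ into an arc $i^-\to i^+$ of capacity $\beta_i$. Add an arc $i^+\to j^-$ of infinite capacity whenever $j$ hears $i$, and join a source to each $v^-$, $v\ne w$, with capacity $\rho_v$. Take $w^-$ as the sink. For a separation of finite capacity, let $F\ni w$ be the set of nodes $i$ with $i^-$ on the side of the sink. Its capacity is at least $\rho(F\setminus\{w\})+\beta(\partial F)\ge\rho(\V\setminus\{w\})$, by \eqref{eq:lpc} if $F\ne\V$ and trivially otherwise. The max-flow min-cut theorem now gives the paths.

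Fix an integer $s$ with $2^s>N$, and call $s$ bits a symbol. Choose a positive integer $p$ such that $\mu p$ is an integer and such that all the numbers $p\rho_{av}$, $p\beta_i$ and $p$ times a path weight are multiples of $s$. Divide time into slots of $\mu p$ steps. By \eqref{eq:lpb}, in each slot node $i$ can send $p(r_i-\rho_i)$ bits for collecting and another $p\beta_i$ bits for distributing.

\emph{Step 2: rounding.} Let $U=\lfloor L/(\mu p)\rfloor-3N$. If $U<1$, the nodes output zero, which satisfies \eqref{eq:cost} for a suitable $c$. Otherwise put $b=pU$, so that $b\ge L/\mu-c$. Write $g_i=\sum_{a:\,i\in Z_a}g_{ai}f_a$, and scale the $f_a$ so that $\|g_i\|\le1$ implies $|g_{ai}|<\frac12$. Node $i$ forms the $b$-bit integers
$$
G_{ai}=\big\lfloor2^b(g_{ai}+\tfrac12)\big\rfloor .
$$
The sums $\sum_{i\in Z_a}G_{ai}$ determine $\sum_ig_i$ up to $c\,2^{-b}$, so it suffices to deliver them to all nodes exactly.

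\emph{Step 3: collecting.} For each $a$, divide the $b$ binary positions into consecutive segments, one for each $v$ with $\rho_{av}>0$. Segment $(a,v)$ has $Up\rho_{av}$ bits and is read as a number with $U$ digits in base $2^{p\rho_{av}}$. A sum of at most $N$ such numbers has at most $U+N$ digits. The sums of the segments determine $\sum_iG_{ai}$.

For segment $(a,v)$, choose a spanning tree of $Z_a$ directed towards $v$. Each node of the tree computes the sum over its subtree digit by digit, least significant digit first, and keeps the carry. A node at depth $d\ge1$ sends digit $j$ in slot $j+N-d$, for $j=1,\dots,U+N$. It has received digit $j$ from its children one slot earlier. The load of node $i$ per slot is at most
$$
\sum_{a:\,i\in Z_a}\ \sum_{v\ne i}p\rho_{av}=p(r_i-\rho_i),
$$
as allowed. At the start of slot $j+N$, node $v$ knows digit $j$ of the sum of each of its segments. These digits make up $p\rho_v$ bits, which will be called batch $j$ of $v$.

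\emph{Step 4: distributing.} Form an acyclic graph with a vertex $(i,t)$ for node $i$ at the start of slot $t$ and a vertex $(i,t)'$ for its transmission in that slot. Its arcs, with capacities in symbols, are as follows:
\begin{itemize}
\item $(i,t)\to(i,t)'$, with capacity $p\beta_i/s$;
\item $(i,t)'\to(i',t+1)$ whenever $i'$ hears $i$, and $(i,t)\to(i,t+1)$, both with large capacity;
\item an arc from a source to $(v,j+N)$, with capacity $p\rho_v/s$, for each $v$ and $j=1,\dots,U+N$.
\end{itemize}
The sinks are the vertices $(w,U+3N+1)$. For a fixed $w$, route every batch along the paths of Step 1, one hop per slot, starting when the batch becomes available. The batches of $w$ itself stay at $w$. In any slot, a simple path loads each of its nodes with at most one batch. So this is a feasible integer flow to the sink of $w$, and it saturates all source arcs.

By Lemma \ref{lm:nc}, some linear code delivers to every sink as many source symbols as the source arcs can carry. The map from the source symbols to the symbols on these arcs must then be a bijection. One may therefore let the source arcs carry the batches themselves. To run the code in the network, node $i$ broadcasts the symbols of the arc $(i,t)\to(i,t)'$, and each listener performs the operations of $(i,t)'$ on its own. After $U+3N$ slots, which take at most $L$ steps, every node knows all the batches. \hfill$\square$

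\section{Proof of Lemma \ref{lm:filter}}\label{app:filter}
Assume $L\ge N$, and put
$$
\delta=2^{-L/\mu_0},\qquad\bar g_k=\max_i\|g_{i,k}\|,\qquad\eta_k=\hat g_k-\sum_ig_{i,k}.
$$

\emph{Step 1: one interval.} The scale is multiplied by $\Gamma$ only when it is below $\bar g_k$. Hence
\begin{equation}\label{eq:scale}
\ell_k^0\le\ell_k\le\max\{\ell_k^0,\Gamma\bar g_k\}.
\end{equation}
If the summation starts after $j$ increases, it runs for $L-(j+1)N$ steps. Then \eqref{eq:cost} gives $\|\eta_k\|\le c\ell_k\delta\Gamma^{j+1}$, where $\Gamma^j=\ell_k/\ell_k^0$. If it never starts, then $\ell_k=\Gamma^{\lfloor L/N\rfloor}\ell_k^0\ge\ell_k^0/(\Gamma\delta)$ and $\|\eta_k\|\le N\bar g_k$. In both cases, using \eqref{eq:scale},
\begin{equation}\label{eq:eta}
\|\eta_k\|\le c\,\delta\,\ell_k\big(1+\bar g_k/\ell_k^0\big).
\end{equation}

\emph{Step 2: the error relative to the scale.} Let $e_k=\check x_k-\bar x_k$, with $\bar x_k$ from \eqref{eq:ss}. Then $e_{-1}=0$ and $e_k=\Phi e_{k-1}+\bar P\eta_k$. Choose $\lambda\in(0,\theta)$ and a norm $|\cdot|$ on $\mathbb R^n$ with $|\Phi x|\le\lambda|x|$. With the convention $\omega_{-1}=x_0$, define
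$$
\zeta_k=1+\|\omega_{k-1}\|+\|v_k\|,\qquad\xi_k=\sum_{t=0}^k\lambda^{k-t}\zeta_t\ge1 .
$$
The $\zeta_k$ are independent, and $\E\exp(\zeta_k)\le c$. The error $\bar e_k=x_k-\bar x_k$, with $\bar e_{-1}=0$, satisfies $|\bar e_k|\le\lambda|\bar e_{k-1}|+c\zeta_k$, so $|\bar e_k|\le c\xi_k$. Since
$$
g_{i,k}=J_i(A\bar e_{k-1}+\omega_{k-1}-Ae_{k-1})+C_i^TR_i^{-1}v_{i,k},
$$
it follows that
\begin{equation}\label{eq:g}
\bar g_k\le c\big(\xi_k+|e_{k-1}|\big).
\end{equation}
Put $\varepsilon_k=|e_k|/\ell_k$. From \eqref{eq:eta}, \eqref{eq:g} and $\ell_k\ge\ell_k^0=\max\{1,\theta\ell_{k-1}\}$, one obtains
$$
\varepsilon_k\le(\lambda/\theta+c\delta)\,\varepsilon_{k-1}+c\delta\xi_k .
$$
Fix $\sigma\in(\lambda/\theta,1)$. For large $L$ the factor in brackets is at most $\sigma$. Because $\lambda<\sigma$,
\begin{equation}\label{eq:eps}
\varepsilon_k\le c\delta\sum_{t=0}^k\sigma^{k-t}\zeta_t .
\end{equation}
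In particular, $(\E\varepsilon_k^4)^{1/4}\le c\delta$.

\emph{Step 3: moments of the scale.} By \eqref{eq:scale} and \eqref{eq:g}, $\ell_0\le c\xi_0$ and
$$
\ell_k\le(\theta+c\varepsilon_{k-1})\ell_{k-1}+c\xi_k\le\theta\exp(c\varepsilon_{k-1})\,\ell_{k-1}+c\xi_k .
$$
Therefore
$$
\ell_k\le c\sum_{t=0}^k\theta^{k-t}W_{t,k}\,\xi_t,\qquad W_{t,k}=\exp\Big(c\sum_{j=t}^{k-1}\varepsilon_j\Big).
$$
By \eqref{eq:eps}, $W_{t,k}^8\le\exp(\sum_j\kappa_j\zeta_j)$ with deterministic coefficients that satisfy $0\le\kappa_j\le c\delta$ and $\sum_j\kappa_j\le c\delta(k-t)$. For large $L$, all $\kappa_j$ are at most one. Independence and Jensen's inequality then give
$$
\E W_{t,k}^8\le\prod_j\big(\E\exp(\zeta_j)\big)^{\kappa_j}\le\exp\big(c\delta(k-t)\big).
$$
Also $\E\xi_t^8\le c$. By the inequalities of Minkowski and H\"older,
$$
(\E\ell_k^4)^{1/4}\le c\sum_{t=0}^k\big(\theta\exp(c\delta)\big)^{k-t}\le c
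$$
for all large $L$. Hence $\E|e_k|^2=\E\varepsilon_k^2\ell_k^2\le c\delta^2$ for every $k$. Since $\E\|\bar x_k-\hat x_k\|^2\to0$, it follows that $\limsup_k\Delta_k\le c\delta^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:links}}\label{app:links}
\emph{Lower bounds.} Let $\mathcal P$ attain $\tau$, and let $K=|\mathcal P|$. Apply Step 1 of Appendix \ref{app:lower} with the blocks of $\mathcal P$ as the parties. The messages are the packets between different blocks. They contain $2LB(\mathcal P)=2L\tau(K-1)$ bits in total, and each has exactly one listener. Add \eqref{eq:sb} over all parties, and add \eqref{eq:sc} over all sets $F$ that consist of one party. This gives
$$
2L\tau(K-1)=\sum_t(\alpha_t+\gamma_t)\ge\sum_{X\in\mathcal P}h(X)-\rho(\mathcal W)+(K-1)\rho(\mathcal W)-2K .
$$
By \eqref{eq:sa} and \eqref{eq:hr},
$$
2L\tau(K-1)\ge b\Big(\sum_{X\in\mathcal P}r(X)+(K-2)r\Big)-c .
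$$
In general $\sum_Xr(X)\ge r$, so $b\le2\tau L/r+c$. If every block has rank $r$, the bracket equals $2(K-1)r$, so $b\le\tau L/r+c$. As $D=4^{-b}$, both lower bounds follow as in Appendix \ref{app:lower}.

\emph{Upper bound.} The proof of Lemma \ref{lm:filter} uses the network only to flood one bit and to run the summation. It therefore suffices to show that summation has cost $r/\tau$. Choose a positive integer $p$ such that $p\tau/r$ is an integer, and use slots of $p$ steps. Replace each link by $pB_{ij}$ parallel edges. By Lemma \ref{lm:tree}, there are $p\tau$ edge-disjoint spanning trees. Each of their edges carries one bit per slot in each direction.

Fix a basis of $\operatorname{range}C^T$, and assign $p\tau/r$ trees to each coordinate. Let $U=\lfloor L/p\rfloor-3N$, and output zero if $U<1$. Otherwise round each coordinate to $b=Up\tau/r$ bits as in Appendix \ref{app:sum}, and give each tree a segment of $U$ bits. The tree adds its segment bit by bit towards a root, as in Step 3 there. The root returns each finished bit along the same edges in the opposite direction. After $U+3N$ slots, all nodes know all the sums. Since $b\ge\tau L/r-c$, the bound \eqref{eq:cost} holds with $\mu_0=r/\tau$. \hfill$\square$

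\end{document}
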